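\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{adversary}{Adversary}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\TPR}{\mathsf{TPR}}
\newcommand{\FPR}{\mathsf{FPR}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\pk}{\mathit{pk}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rgen}{R_{\mathrm{gen}}}

\begin{document}

\title{Membership Privacy without Secret Randomness:\\
A Tight Lower Bound for Efficient Learning on Encrypted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

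\begin{abstract}
Differential privacy limits membership inference, but it relies on secret random bits, which can be leaked or subverted. Since the training set is itself random, one may hope to obtain the same membership guarantee without them. This paper shows that, under a cryptographic assumption, efficient learners in general cannot.

We study learners that receive $n$ encrypted records, lack the decryption key, and are either deterministic or have their coins disclosed. Suppose that the encryption withstands $n^{O(n)}$ times the learner's cost. We prove that every such learner is statistically close to one that reads only a data-independent subset of the records. Moreover, on a known population of polynomial size, a single attack achieves membership advantage at least the expected fraction read, up to a vanishing error.

For estimating the frequency of an encrypted bit, subexponential hardness of the decisional Diffie--Hellman problem then gives a tight trade-off. Matching the accuracy of $m$ records forces advantage $m/n-O(1/n^2)$, and discarding all but $m$ records guarantees $m/n$. Near-optimal accuracy therefore forces advantage $1-o(1)$, although no learner can overfit this task and an efficient differentially private learner is near-optimal with advantage $o(1)$. The trade-off holds unconditionally for constant-depth learners on secret-shared records. The attack retrains the model $n^{O(n)}$ times, and a cost of $n^{\Omega(n)}$ is necessary if exponentially secure pseudorandom generators exist.
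\end{abstract}

\section{Introduction}
\label{sect:intro}

A membership inference attack uses a trained model to decide whether a given record was part of its training set~\cite{shokri}. Yeom, Giacomelli, Fredrikson and Jha~\cite{yeom} defined the advantage of such an attack and proved two results that mark its extremes. By their Theorem~1, an $\epsilon$-differentially private learner concedes advantage at most $e^\epsilon-1$. By their Theorem~4, a stable learner can be replaced with a colluding one that is almost as stable and concedes almost everything. They asked whether such a substitution can go unnoticed, and how it might be prevented.

Randomness connects the two results. Differential privacy requires secret coins, and those coins give a subverted implementation a place to hide~\cite{sunhe}. In cryptography, the classical remedy is to use algorithms that have only one correct output~\cite{bpr}. The same remedy is attractive in machine learning, since an auditor can check a deterministic training run by repeating it. It also looks feasible. The adversary in the membership experiment does not know the other training records, and deterministic algorithms with small advantage are known~\cite{alabdulmohsin,izzo,aubinais}. Can the guarantee of Theorem~1 of~\cite{yeom} always be obtained, efficiently and at similar accuracy, with no secret coins?

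One deterministic defense is always available: a learner that uses only $m$ of its $n$ records concedes advantage at most $m/n$. We show that for efficient learners on encrypted data, \emph{no defense without secret randomness does better}.

\paragraph{A general lower bound}
Suppose that a cohort of $n$ records is drawn from a known population of $N$ ciphertexts, and that a model is computed from the cohort without the decryption key. Our adversary searches for any cohort that reproduces the model and declares its records to be members. This clearly works against a learner that maps different cohorts to different models. The difficulty is that a learner may round, hash, or draw noise from the data in order to make many cohorts collide.

Theorem~\ref{thm:main} shows that collisions are always paid for with data. If the encryption withstands $N^{O(n)}$ times the learner's cost, there is a number $k$ such that the model can be simulated from $k$ plaintexts on average, while the attack has advantage at least $k/n-2n^2/N$. The theorem assumes nothing about the task, the loss, or the form of the model. It also covers learners whose secret seed is short relative to the security of the encryption.

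\paragraph{A tight trade-off}
We apply this to estimating the frequency of an ElGamal-encrypted bit under squared loss, with records of $\mathrm{poly}(n)$ bits (Theorem~\ref{thm:freq}). To match the accuracy of $m$ plaintext records at advantage $\alpha$, an efficient differentially private learner needs $m+O(1/\alpha^2)$ records. Under a subexponential Diffie--Hellman assumption, an efficient deterministic learner needs about $m/\alpha$. For constant-depth learners and secret-shared records, the same holds with no assumption (Theorem~\ref{thm:ac0}).

\paragraph{Leakage without overfitting or collusion}
On this task every learner has generalization error at most $1/(2\sqrt n)$. Nevertheless, under the same assumption, \emph{every} efficient deterministic learner with near-optimal accuracy concedes advantage $1-o(1)$. The behavior that Yeom et al.\ build into a malicious learner is thus forced on honest ones. Randomized learners suffer the same fate once their random number generator is subverted (Section~\ref{sect:subst}).

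\paragraph{Summary}
The membership guarantee of differential privacy cannot in general be derandomized efficiently, and on our task we determine what replaces it. The lower bound concerns bounded learners without the decryption key, and an adversary that runs in time $n^{O(n)}$. Section~\ref{sect:limits} shows that it fails for unbounded learners and, given strong pseudorandom generators, for much faster adversaries. The use of rerandomizable encryption to separate privacy from reproducibility is due to Bun et al.~\cite{bun}, whose result we compare with ours in Section~\ref{sect:related}.

\section{Background}
\label{sect:background}

\subsection{Notation and preliminaries}
For a list $S=(z_1,\dots,z_n)$ and $J\subseteq[n]$, we write $S_J$ for the entries at positions in $J$ and $S_{-J}$ for the others. The total variation distance between distributions is half of their $\ell_1$ distance. For a loss $\ell$, the generalization error $\Rgen$ of a learner is its expected loss on a fresh record minus its expected loss on a random training record. We use the membership experiment of~\cite{yeom}.

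\begin{experiment}[Membership experiment]
\label{exp:mem}
Fix a learner $A$, an adversary $\A$, and a distribution $\D$ on records.
\begin{enumerate}
\item Draw $S\sim\D^n$ and compute the model $w=A(S)$.
\item In the member case, let $z$ be a uniformly random entry of $S$. In the non-member case, draw $z\sim\D$ independently.
\item Given $z$, $w$, $n$ and $\D$, the adversary answers ``member'' or ``non-member''.
\end{enumerate}
\end{experiment}

Let $\TPR$ and $\FPR$ be the probabilities of the answer ``member'' in the two cases. The \emph{advantage} is $\Adv=\TPR-\FPR$. A learner is $\epsilon$-\emph{differentially private}~\cite{dmns} if replacing one entry of $S$ changes the probability of every set of outputs by a factor of at most $e^\epsilon$. Such a learner has $\Adv\le e^\epsilon-1$ for every $\D$ and $\A$~\cite[Theorem~1]{yeom}.

\subsection{Learning on encrypted data}
We consider a public-key encryption scheme with random keys $(\pk,\sk)$ and a finite message space $\M$ containing $0$ and $1$. Distinct messages never share a ciphertext under the same key. For a list $u$ of messages, $\Enc(u)$ is the list of their independent encryptions under $\pk$.

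Circuits are non-uniform. They may take random inputs from any distribution that is independent of the keys. This does not help a distinguisher, which could fix the best value of those inputs. The following is a concrete form of semantic security~\cite{gm}.

\begin{definition}[Security]
\label{def:secure}
The scheme is $\Lambda$-\emph{secure} if, for every list $u$ of at most $\Lambda$ messages and every circuit of size at most $\Lambda$, the probabilities that the circuit accepts $(\pk,\Enc(u))$ and $(\pk,\Enc(0,\dots,0))$ differ by at most $1/\Lambda$.
\end{definition}

\begin{definition}[Learner with $r$ secret bits]
\label{def:learner}
A \emph{learner of size $s$ with $r$ secret bits} is a circuit $A$ of size at most $s$, fixed before the keys are drawn, that outputs a string $w=A(\pk,\omega,\xi,S)$. Here $S$ is a list of $n$ ciphertexts, $\omega$ is a uniform string of \emph{disclosed coins} of any length, and $\xi\in\{0,1\}^r$ is a uniform string of \emph{secret coins}. Size counts input wires, and we take $s$ to be at least the size of the encryption circuit.
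\end{definition}

A deterministic learner has $r=0$ and no $\omega$. We abbreviate $A(\pk,\omega,\xi,S)$ to $A(\xi,S)$. The distributions on which we attack these learners do not depend on the learner.

\begin{experiment}[Encrypted population]
\label{exp:pop}
Fix a list $v\in\M^N$ of plaintexts.
\begin{enumerate}
\item Draw the keys, and let $(c_1,\dots,c_N)=\Enc(v)$.
\item Let $\D$ be the distribution of $c_j$ for a uniform $j\in[N]$.
\item Run Experiment~\ref{exp:mem}, giving the adversary $\pk$ and $\omega$ as well.
\end{enumerate}
\end{experiment}

We write $\TPR(v)$, $\FPR(v)$ and $\Adv(v)$ for the resulting quantities, averaged over Step~1. Some fixed key and fixed $\D$ have advantage at least $\Adv(v)$. For a deterministic learner, a lower bound on $\Adv(v)$ is therefore a lower bound in Experiment~\ref{exp:mem} itself.

\section{Membership Inference without Secret Randomness}
\label{sect:main}

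This section presents the attack and shows that its advantage is at least the fraction of the data that the learner uses. We then translate this into a bound on accuracy for an arbitrary task.

\subsection{The retraining adversary}
For $\sigma\in[N]^n$, let $c_\sigma=(c_{\sigma_1},\dots,c_{\sigma_n})$. The adversary knows the learner's code and the population of ciphertexts. It never decrypts anything.

\begin{adversary}[Retraining]
\label{adv:retrain}
On input $z$, $w$, $\pk$, $\omega$ and $(c_1,\dots,c_N)$:
\begin{enumerate}
\item Find the lexicographically first pair $(\xi',\sigma')\in\{0,1\}^r\times[N]^n$ with $A(\xi',c_{\sigma'})=w$.
\item Answer ``member'' if and only if $z$ is an entry of $c_{\sigma'}$.
\end{enumerate}
\end{adversary}

The search always succeeds, because the true coins and training set form such a pair. To say how much data a learner uses, we compare it with an idealized procedure that decides which plaintexts to read before seeing any of them.

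\begin{definition}[Subsampler]
\label{def:sub}
A $k$-\emph{subsampler} is a randomized procedure, of unrestricted complexity, of the following form. On input $u\in\M^n$, it draws a set $J\subseteq[n]$ from a fixed distribution with $\E|J|=k$, and then produces its output from $J$ and $u_J$ alone.
\end{definition}

Theorem~\ref{thm:main} is our main result. The simulation in part~(a) is statistical and includes the secret key, so it also describes the model after decryption.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $n\ge2$ and $N\ge4$, let $A$ be a learner of size $s$ with $r$ secret bits, and suppose that the scheme is $\Lambda$-secure with $\Lambda\ge C\,s\,2^rN^{2n+3}$. Then there are a number $k\in[0,n]$ and a $k$-subsampler with these properties.
\begin{enumerate}
\item[(a)] For every $u\in\M^n$, the subsampler's output on $u$ is within total variation distance $1/N$ of $(\sk,\pk,\omega,w)$, where $w=A(\xi,\Enc(u))$.
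\item[(b)] For every $v\in\M^N$, Adversary~\ref{adv:retrain} has
\[
\TPR(v)\ge\frac kn-\frac{n^2}{N},\qquad
\FPR(v)\le\frac{n+1}{N},\qquad
\Adv(v)\ge\frac kn-\frac{2n^2}{N}.
\]
\end{enumerate}
\end{theorem}

The proof looks for a smallest set of records from which the model can be reproduced by filling the other positions with encryptions of zero, in a bounded number of trials. Any cohort that yields the same model almost surely overlaps the training set in such a set, which gives~(b). The remaining records only determine \emph{which} trial reproduces the model. This index has few possible values, and on a small range, computational indistinguishability implies statistical closeness. That gives~(a).

\begin{proof}
Let $T=2^rN^{n+1}$ and $\delta=1/\Lambda$. Since $4^n\le N^n$, taking $C\ge4$ ensures that
\begin{equation}
\label{eq:delta}
2^{n+1}\sqrt{T\delta}\le1/N
\qquad\text{and}\qquad
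\delta\le N^{-3}.
\end{equation}
Every distinguisher below has size $O(2^nTs)$, which is at most $\Lambda$ for a suitable $C$.

\emph{Sufficient sets.}
Consider a run $w=A(\xi,S)$. Draw $T$ independent \emph{trials} $(\xi^t,E^t)$, where $\xi^t$ is uniform in $\{0,1\}^r$ and $E^t$ is a list of $n$ fresh encryptions of $0$. For a proper subset $J\subsetneq[n]$, let
\[
w_{J,t}=A\bigl(\xi^t,(S_J,E^t_{-J})\bigr),
\]
with the same $\pk$ and $\omega$ as in the run. Call $J$ \emph{sufficient} if $w_{J,t}=w$ for some $t\in[T]$. Let $J^*$ be a sufficient set of least size, with ties broken lexicographically, and let $J^*=[n]$ if there is none. A circuit of size $O(2^nTs)$ can sample the trials and compute $J^*$.

Let $\nu$ be the distribution of $J^*$ when $S$ consists of independent encryptions of $0$, with the keys and all coins random. Define $k=\E_{J\sim\nu}|J|$.

\emph{Proof of (b).}
First let $v=(0,\dots,0)$. The training set is $S=c_\sigma$ for a uniform $\sigma\in[N]^n$, whose entries are distinct except with probability at most $n^2/(2N)$. Fix a $\sigma$ with distinct entries, and draw the trials for the sake of analysis. Then $J^*\sim\nu$.

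Fix a pair $(\xi',\sigma')$, and put
\[
w'=A(\xi',c_{\sigma'}),\qquad
J=\{i\in[n]:\sigma_i\text{ occurs in }\sigma'\}.
\]
Call the pair \emph{bad} if $w'=w$, $J\ne[n]$, and $J$ is not sufficient. Suppose that $J\neq[n]$, and condition on $\pk$, $\omega$ and $c_{\sigma'}$. This fixes $w'$ and $S_J$. The $T+1$ pairs
\[
(\xi,S_{-J}),\ (\xi^1,E^1_{-J}),\ \dots,\ (\xi^T,E^T_{-J})
\]
remain independent and identically distributed. Let $q$ be the conditional probability that any given one of them, combined with $S_J$, produces $w'$. The pair $(\xi',\sigma')$ is bad exactly when the first does and the other $T$ do not. This has probability $q(1-q)^T\le1/(T+1)$. By a union bound over the $2^rN^n$ pairs, some pair is bad with probability at most $1/N$.

If no pair is bad, the pair found by the adversary has $|J|\ge|J^*|$. The adversary recognizes the training records at all positions in $J$. Hence
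\[
\TPR(0,\dots,0)\ge\frac kn-\frac1N-\frac{n^2}{2N}.
\]

An encryption of $0$ never equals an encryption of $1$. By security, two independent encryptions of $0$ are therefore equal with probability at most $\delta$. When the ciphertexts $c_1,\dots,c_N$ are distinct, the adversary accepts at most $n$ of them, so
\[
\FPR(0,\dots,0)\le\frac nN+\frac{N^2\delta}{2}.
\]

Given $\pk$ and the population, a circuit of size $O(2^nTs)$ can carry out either case of the experiment. Replacing $(0,\dots,0)$ by any $v$ thus changes each rate by at most $\delta$. The three inequalities follow from~\eqref{eq:delta} and $n\ge2$.

\emph{Proof of (a).}
For $u\in\M^n$ and $J\subseteq[n]$, define a measure $\mu_J^u$ by
\[
\mu_J^u(B)=\Pr\bigl[(\sk,\pk,\omega,w)\in B\text{ and }J^*=J\bigr],
\qquad S=\Enc(u).
\]
The distribution to be simulated is $\sum_J\mu^u_J$. Let $u^J$ agree with $u$ on $J$ and be $0$ elsewhere. We claim that
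\begin{equation}
\label{eq:claim}
\bigl\|\mu_J^u-\mu_J^{u^J}\bigr\|_1\le2\sqrt{T\delta}.
\end{equation}
This is trivial for $J=[n]$, so fix a proper subset $J$. Let
\[
V=\bigl(\pk,\ \omega,\ S_J,\ (\xi^t,E^t)_{t\in[T]}\bigr).
\]
The pair $(\sk,V)$ has the same distribution under $u$ and $u^J$. Define an index $I\in\{0,1,\dots,T\}$ as follows. If $J^*=J$, then $I$ is the least $t$ with $w_{J,t}=w$. Otherwise $I=0$. Let $a(V)$ and $a'(V)$ be the conditional distributions of $I$ given $V$, under $u$ and $u^J$ respectively, viewed as vectors in $\mathbb{R}^{T+1}$.

Given $V$, the index $I$ depends only on $\xi$ and on the coins used to encrypt $S_{-J}$, so it is independent of $\sk$. When $I=t\ge1$, the model equals $w_{J,t}$, which is a function of $V$ and $t$. Therefore
\begin{equation}
\label{eq:l2}
\bigl\|\mu_J^u-\mu_J^{u^J}\bigr\|_1
\le\E\|a-a'\|_1
\le\sqrt{(T+1)\,\E\|a-a'\|_2^2},
\end{equation}
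where the second step is the Cauchy--Schwarz inequality.

Now consider a distinguisher that receives $\pk$ and a challenge list encrypting either $u_{-J}$ or zeros. It samples the rest of $V$. With this one value of $V$, it computes the index three times, using a fresh $\xi$ each time:
\begin{itemize}
\item $I$, with the challenge as $S_{-J}$;
\item $I_1$, with its own encryption of $u_{-J}$ as $S_{-J}$;
\item $I_0$, with its own encryption of zeros as $S_{-J}$.
\end{itemize}
It accepts with probability $\frac12\bigl(1+\mathbf 1[I=I_1]-\mathbf 1[I=I_0]\bigr)$. The three indices are independent given $V$. The acceptance probabilities on the two challenges thus differ by
\[
\tfrac12\E\bigl[\langle a,a-a'\rangle-\langle a',a-a'\rangle\bigr]
=\tfrac12\E\|a-a'\|_2^2.
\]
Security bounds this by $\delta$. Substituting into~\eqref{eq:l2} and using $T+1\le2T$ proves~\eqref{eq:claim}.

The subsampler draws $J\sim\nu$ and then samples from $\mu_J^{u^J}$, normalized to have mass $1$. If this measure is zero, it outputs a fixed value. It needs only $J$ and $u_J$. By security applied to the test ``$J^*=J$'', the mass of $\mu_J^{u^J}$ is within $\delta$ of $\nu(J)$. The contribution of $J$ to the subsampler's output distribution is therefore within $\ell_1$ distance $\delta$ of $\mu_J^{u^J}$. Summing over $J$, the total variation error is at most
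\[
\tfrac12\cdot2^n\bigl(2\sqrt{T\delta}+\delta\bigr)\le2^{n+1}\sqrt{T\delta}\le1/N.\qedhere
\]
\end{proof}

\subsection{Membership advantage and accuracy}
Consider any learning problem in which a distribution $P$ on $\M$ is drawn from a prior, independently of the keys, and a hypothesis $h$ has cost $L(P,h)\in[0,1]$. Let $R_j$ be the infimum of the expected cost over all procedures that see $j$ plaintext samples from $P$. In the encrypted version, the learner receives $\Enc(u)$ for $u\sim P^n$, and $h$ is obtained from $(\sk,\pk,w)$ by a fixed decoding rule.

Theorem~\ref{thm:risk} says that a learner with advantage $\alpha$ can do no better than the learning curve allows at about $\alpha n$ samples.

\begin{theorem}
\label{thm:risk}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $k$ be the number it provides. Let $g:[0,\infty)\to\mathbb R$ be convex and nonincreasing, with $g(j)\le R_j$ for $j=0,\dots,n$. Then, for every $v\in\M^N$, the expected cost of $A$ is at least
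\[
g(k)-\frac1N\ \ge\ g\Bigl(n\,\Adv(v)+\frac{2n^3}{N}\Bigr)-\frac1N,
\]
where $\Adv(v)$ is the advantage of Adversary~\ref{adv:retrain}.
\end{theorem}

\begin{proof}
Replacing $A$ by the subsampler changes the expected cost by at most $1/N$. The set $J$ is independent of $(P,u)$. Given $J$, the subsampler followed by the decoding rule is therefore a procedure that sees $|J|$ samples from $P$. Its expected cost is at least $\E R_{|J|}\ge\E g(|J|)\ge g(k)$ by Jensen's inequality. The second inequality follows from Theorem~\ref{thm:main}(b).
\end{proof}

\section{A Tight Trade-off for Frequency Estimation}
\label{sect:freq}

We now give a task on which the lower bound is attained and on which secret randomness does far better.

\subsection{Encrypted records}
We use ElGamal encryption with the message in the exponent, as in electronic vote tallying~\cite{cgs}. Let $\gamma$ generate a group of $\lambda$-bit prime order $Q$, with efficient operations and uniquely represented elements. The public key contains $y=\gamma^{\sk}$, and the encryption of $u\in\Z_Q$ is $(\gamma^\rho,y^\rho\gamma^u)$ for a uniform $\rho\in\Z_Q$. Multiplying ciphertexts adds their plaintexts. If one factor is a fresh encryption, the product is a uniformly random encryption of the sum.

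\begin{assumption}
\label{ass:ddh}
There is a constant $c\in(0,1)$ such that this scheme is $2^{\lambda^c}$-secure for all large $\lambda$.
\end{assumption}

By the usual hybrid argument, this follows from subexponential hardness of the decisional Diffie--Hellman problem.

A record is an encryption of a bit. A model is a pair $w=(e,d)$, where $e$ is a ciphertext and $d\in[n+2]$. If $e$ encrypts an integer $j\in[-2d,2d]$, the model's prediction $\theta(w)$ is $j/d$ clipped to $[0,1]$. For all other outputs, $\theta(w)=0$. We take $Q>4(n+2)$, so that $j$ is unique. The key holder can compute $\theta(w)$ efficiently. The loss on a record with plaintext $u$ is $(\theta(w)-u)^2$. When the bit has frequency $p$, the excess risk is $(\theta(w)-p)^2$.

Let $\err(A)$ be the expected excess risk when $p$ is uniform in $[0,1]$ and the records are fresh encryptions of independent $\mathrm{Bernoulli}(p)$ bits. With $j$ plaintext samples, the number $i$ of ones is uniform on $\{0,\dots,j\}$, and the best estimate is the posterior mean $(i+1)/(j+2)$. Averaging the posterior variance gives
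\begin{equation}
\label{eq:bayes}
R_j=\frac1{j+1}\sum_{i=0}^j\frac{(i+1)(j-i+1)}{(j+2)^2(j+3)}=\frac1{6(j+2)}.
\end{equation}

\begin{definition}[Accuracy]
For real $m\in[0,n]$, a learner is $m$-\emph{accurate} if $\err(A)\le\frac1{6(m+2)}$.
\end{definition}

The private learner is the geometric mechanism~\cite{grs}, evaluated under encryption.

\begin{algo}[Private tally]
\label{alg:dp}
On input $S=(z_1,\dots,z_n)$:
\begin{enumerate}
\item Draw an integer $Z$ with $\Pr[Z=j]\propto\exp(-\epsilon|j|)$.
\item Return $\bigl(z_1\cdots z_n\cdot\Enc(1+Z),\ n+2\bigr)$.
\end{enumerate}
\end{algo}

For rational $\epsilon$, the noise can be sampled exactly in expected polynomial time~\cite{cks}.

\begin{theorem}
\label{thm:freq}
Suppose that Assumption~\ref{ass:ddh} holds. Let $n$ be sufficiently large, $\lambda\ge n^{2/c}$, and $N=n^4$.
\begin{enumerate}
\item[(a)] Let $A$ be an $m$-accurate learner of size $2^{\lambda^c/4}$ with at most $\lambda^c/4$ secret bits. For every $v\in\{0,1\}^N$, Adversary~\ref{adv:retrain} has
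\[
\Adv(v)\ge\frac mn-\frac{14}{n^2}
\qquad\text{and}\qquad
\FPR(v)\le\frac{2}{n^3}.
\]
\item[(b)] For each integer $m\in[0,n]$, an efficient deterministic $m$-accurate learner has $\Adv\le m/n$ for every key, distribution and adversary.
\item[(c)] If $\epsilon^2\ge12/n$, then Algorithm~\ref{alg:dp} is $(n-12/\epsilon^2)$-accurate. With its coins kept secret, it has $\Adv\le\exp(\epsilon)-1$ for every key, distribution and adversary.
\item[(d)] Every learner has $|\Rgen|\le1/(2\sqrt n)$ for every key and distribution.
\end{enumerate}
\end{theorem}

For example, take $\epsilon\approx n^{-1/4}$. Algorithm~\ref{alg:dp} is then $(n-O(\sqrt n))$-accurate with advantage $O(n^{-1/4})$. Every efficient deterministic learner with the same accuracy concedes advantage $1-O(n^{-1/2})$.

\begin{proof}
(a) Since $N^{2n+3}=2^{O(n\log n)}$ and $\lambda^c\ge n^2$, the hypothesis of Theorem~\ref{thm:main} holds for large $n$. Apply Theorem~\ref{thm:risk} with $g(j)=1/(6(j+2))$, as~\eqref{eq:bayes} permits. This gives
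\[
\frac1{6(k+2)}-\frac1N\le\frac1{6(m+2)},
\qquad\text{so}\qquad
m-k\le\frac{6(k+2)(m+2)}N\le\frac{24n^2}{N}.
\]
By Theorem~\ref{thm:main}(b), $\Adv(v)\ge m/n-24n/N-2n^2/N\ge m/n-14/n^2$, and $\FPR(v)\le(n+1)/n^4\le2/n^3$.

(b) Return $(z_1\cdots z_m\cdot(1,\gamma),\ m+2)$. Its prediction is the posterior mean from $m$ samples, so it is $m$-accurate by~\eqref{eq:bayes}. With probability $1-m/n$, the member challenge is an unused record. It then has distribution $\D$ and is independent of the model, exactly like a non-member.

(c) Let $i$ be the number of ones in the training set. The ciphertext returned is a uniformly random encryption of $j=i+1+Z$. Replacing one record changes $i$ by at most $1$, so the algorithm is $\epsilon$-differentially private. The bound on advantage follows from~\cite[Theorem~1]{yeom}.

For accuracy, let $d=n+2$. We always have $|\theta(w)-p|\le|j/d-p|$. Indeed, clipping can only help when $|j|\le2d$, and otherwise the right side exceeds $1$. The noise has mean $0$ and variance $1/(2\sinh^2(\epsilon/2))\le2/\epsilon^2$. With $x=12/(\epsilon^2d)<1$, it follows that
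\[
\err\le\frac1{6d}+\frac2{\epsilon^2d^2}=\frac{1+x}{6d}\le\frac1{6d(1-x)}=\frac1{6(n-12/\epsilon^2+2)}.
\]

(d) Let $p$ and $\bar u$ be the frequencies of the bit in $\D$ and in $S$. For a bit $u$, the loss is $\theta^2-(2\theta-1)u$. Hence $\Rgen=\E[(2\theta-1)(\bar u-p)]$, whose absolute value is at most $\E|\bar u-p|\le1/(2\sqrt n)$.
\end{proof}

Although $\err$ is defined using fresh encryptions, accuracy and leakage occur in the same experiment. If the entries of $v$ are independent $\mathrm{Bernoulli}(p)$ bits, the training set in Experiment~\ref{exp:pop} is within total variation distance $n^2/(2N)=1/(2n^2)$ of a fresh sample.

\subsection{Substitution attacks}
\label{sect:subst}
Theorem~\ref{thm:freq}(a) allows any number of disclosed coins. Take any polynomial-size $m$-accurate learner, differentially private or not, and reveal its coins to the adversary. The distribution of the model is unchanged, but the advantage is now at least $m/n-14/n^2$.

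A malicious provider can arrange this by drawing the coins from a pseudorandom generator whose $\lambda$-bit seed it knows. The result is again a polynomial-size learner, with the seed as its disclosed coins. A polynomial-size observer without the seed cannot distinguish its model from an honest one, even given $S$ and $\sk$. Since $\theta(w)$ is efficiently computable from $\sk$, the error changes negligibly. The advantage is therefore at least $m/n-O(1/n^2)$.

For this task, and under Assumption~\ref{ass:ddh}, this addresses both questions about substitution raised in~\cite{yeom}. Every accurate efficient learner either leaks already or can be made to leak without a detectable change to its model. Against an adversary that can afford the search, no redesign of the learner, including making it deterministic, gives more protection than discarding data.

\subsection{An unconditional bound for constant-depth learners}
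The proof of Theorem~\ref{thm:main} needs security only against circuits of a simple shape. For weak learners, such security is provable. Let $Q$ be the least power of two greater than $4(n+2)$. Encode $u\in\Z_Q$ as a uniformly random vector of $\lambda$ \emph{shares} in $\Z_Q$ with sum $u$, written in binary. There are no keys. In a model $(e,d)$, let $e$ be any list of shares, representing its sum. The task is otherwise unchanged.

\begin{theorem}
\label{thm:ac0}
For every depth $D$ there is a $c>0$ such that, for this encoding, the conclusions of Theorem~\ref{thm:freq} hold without Assumption~\ref{ass:ddh}, with part~(a) restricted to learners of depth $D$ built from NOT gates and unbounded fan-in AND and OR gates. The learners in parts~(b) and~(c) have constant depth and polynomial size, with $Z\bmod Q$ supplied as a random input.
\end{theorem}

\begin{proof}
Any $\lambda-1$ bits of a list of independent encodings miss at least one share of each encoding, so they are uniformly distributed. Braverman~\cite{braverman} proved that a circuit of size $t$ and depth $D'$ distinguishes a $K$-wise independent distribution from the uniform one with advantage at most $\eta$, provided that $K\ge(\log(t/\eta))^{O(D'^2)}$. For each constant $D'$, there is thus a $c>0$ such that, for large $\lambda$, the encoding is $2^{\lambda^c}$-secure against circuits of depth $D'$.

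Consider any distinguisher in the proof of Theorem~\ref{thm:main}. Fix its random choices, including the encodings it makes itself, which depend on no key. What remains runs copies of $A$ in parallel, tests strings for equality, selects the first successful test, and compares the selections or the selected records. With unbounded fan-in, this takes depth $D+O(1)$ and the stated number of gates. Theorems~\ref{thm:main} and~\ref{thm:risk} therefore apply, and (a) follows as before.

For (b), concatenate the first $m$ records and append the share $1$. For (c), concatenate all records and append the share $1+Z$. Then add $\rho_i-\rho_{i-1}$ to the $i$-th share, where the $\rho_i$ are independent and uniform in $\Z_Q$ and the indices are cyclic. The result is uniform among all lists of that length with the same sum. Each output bit depends on $O(\log n)$ input bits, so the circuit has constant depth and polynomial size. The rest of the proof of Theorem~\ref{thm:freq} is unchanged.
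\end{proof}

\section{Limits of the Lower Bound}
\label{sect:limits}

Theorem~\ref{thm:freq}(c) shows that some limit on the number of secret bits is needed. Here we examine the running times of the two parties.

\paragraph{Unbounded learners}
A learner that can break the encryption can count the number $i$ of ones and return $((1,\gamma^{i+1}),n+2)$. This learner is deterministic and $n$-accurate. Given $i$, a member challenge has plaintext $1$ with probability $i/n$. Given its plaintext as well, it is distributed like a record from $\D$ with that plaintext. The advantage is thus at most $\E|i/n-p|\le1/(2\sqrt n)$, the known rate for releasing a count~\cite{alabdulmohsin}. The obstacle in Theorem~\ref{thm:freq} is therefore computational.

\paragraph{Fast adversaries}
When $n\log n$ and $r$ are $O(\log\lambda)$ and $N=n^4$, Adversary~\ref{adv:retrain} runs in time polynomial in $\lambda$ against any polynomial-size learner, and Theorem~\ref{thm:main} needs only ordinary semantic security. When $\lambda$ is polynomial in $n$, the attack takes time $n^{O(n)}$. The next theorem explains this cost. It uses the classical fact that the order of an i.i.d.\ sample is a source of randomness~\cite{elias}.

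\begin{theorem}
\label{thm:prg}
Let $A$ be a learner of size $s$, with no disclosed coins, that ignores the order of its records. Let $G$ expand $a=\lfloor\frac12\log_2n!\rfloor$ bits into coins for $A$, and suppose that no circuit of size $t$ distinguishes its output from uniform with advantage more than $\eta$. Then there is a deterministic learner $\hat A$, which runs $G$ and $A$ once each with polynomial overhead, with the following property. Fix any key and any $\D$ under which $S$ has a repeated record with probability at most $\beta$. In either case of Experiment~\ref{exp:mem}, replacing $A$ by $\hat A$ changes the probability that a circuit of size $t-s$ accepts $(z,w)$ by at most $\beta+\eta+(n!)^{-1/2}$.
\end{theorem}

\begin{proof}
If the records are distinct, let $\pi\in\{0,\dots,n!-1\}$ be the rank of the permutation that sorts them. Otherwise let $\pi=0$. The learner $\hat A$ runs $A$ with coins $G(\pi\bmod2^a)$.

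Condition on the records being distinct, on their unordered set, and on the challenge record $z$. Then $\pi$ is uniform, so the seed is within total variation distance $2^a/n!\le(n!)^{-1/2}$ of uniform. With the set and $z$ hard-wired, $A$ followed by the given circuit is a test of size at most $t$ on the coins. Replacing the output of $G$ by uniform coins changes its acceptance probability by at most $\eta$.
\end{proof}

Suppose that polynomial-time generators with $t=1/\eta=2^{\Omega(a)}=n^{\Omega(n)}$ exist, and let $\lambda$ be polynomial in $n$. Apply Theorem~\ref{thm:prg} to a circuit that implements Algorithm~\ref{alg:dp} to within $2^{-n}$ in total variation. The error changes negligibly, since fresh ciphertexts almost never repeat and a test may have $\sk$ and $p$ hard-wired. On any population of $n^4$ distinct ciphertexts, every adversary of size $n^{c'n}$ has advantage at most $\exp(\epsilon)-1+O(1/n^2)$, for some constant $c'>0$. The cost of our attack is then optimal up to the constant in the exponent.

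\section{Related Work}
\label{sect:related}

\subsection{Membership inference}
Several works bound membership leakage without added noise. Bhaskar et al.~\cite{bhaskar} studied privacy that comes from the randomness of the data, and Alabdulmohsin~\cite{alabdulmohsin} analyzed a total variation measure that equals the optimal membership advantage. Izzo et al.~\cite{izzo} and Aubinais et al.~\cite{aubinais} showed that resisting membership inference does not require differential privacy. These results are the reason to expect that secret coins might be dispensable.

In the other direction, Jagielski et al.~\cite{jagielski} showed that deterministic gradient descent for mean estimation does not forget a record, against an adversary who knows all the other records. Our adversary knows only the population. Tracing arguments~\cite{dssuv,attias} show that accuracy forces leakage in high dimension. They apply equally to randomized learners, so they do not measure the value of randomness. Our task has a single parameter and is easy to solve privately.

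\subsection{Randomness and reproducibility}
The closest earlier result is that of Bun et al.~\cite{bun}. They use rerandomizable encryption to construct a task that has an efficient differentially private algorithm but no efficient \emph{replicable} one. We take from them the choice of setting and the idea that equal outputs on different encrypted inputs can be used against semantic security.

Replicability requires the same output on two independent samples with good probability, and small membership advantage does not imply it. For instance, the learner in Theorem~\ref{thm:freq}(b) with $1\le m\ll n$ has small advantage and almost never repeats an output on freshly encrypted samples. Their separation therefore gives no bound on advantage. Theorem~\ref{thm:main} handles collisions of probability $n^{-O(n)}$ between partly overlapping samples, and it identifies how much data each learner uses.

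Canonne, Su and Vadhan~\cite{csv}, Hopkins and Moran~\cite{hopkins}, and Ghentiyala et al.~\cite{ghentiyala} study how many random bits differential privacy needs. Our lower bound applies to the weaker requirement of small advantage on i.i.d.\ data, which unbounded learners meet on our task with no random bits. Exhaustive re-execution is a standard attack on deterministic encryption~\cite{bbo}. Our sufficient sets are reminiscent of the index sets in the canonical Ramsey theorem of Erd\H{o}s and Rado~\cite{er}, although we do not use that theorem.

\subsection{Substitution attacks}
Bellare, Paterson and Rogaway~\cite{bpr} formalized algorithm substitution and proposed encryption schemes with unique ciphertexts as a defense. Goldwasser et al.~\cite{gkvz} planted undetectable backdoors in models by tampering with training randomness. Sun and He~\cite{sunhe} gave a backdoored substitute for the Gaussian mechanism, and~\cite{verification} shows that a private training interface can be backdoored in a way that black-box audits miss. These works construct subversions of a given algorithm. Section~\ref{sect:subst} shows that, on one task, disclosure of the coins alone defeats every accurate efficient algorithm, including those with unique outputs.

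\section{Conclusion and Future Directions}
\label{sect:conclusion}

On sufficiently strongly encrypted data, a bounded learner with no decryption key and no long secret seed exposes about as many records as it uses. For frequency estimation, under Assumption~\ref{ass:ddh}, this fixes the best advantage at the accuracy of $m$ records at $m/n$, up to $O(1/n^2)$. The differential privacy bound of Yeom et al.\ thus has no general counterpart for efficient deterministic learners. Their example of leakage without overfitting also extends from one colluding learner to all near-optimal efficient deterministic learners for a fixed task.

Our learners cannot evaluate their own loss. It would be interesting to know whether a similar bound holds for a natural task in which they can. It is also open whether a separation for all polynomial-size learners can be based on one-way functions alone.

\end{document}
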